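# Optimally Robust Conjugate Posteriors for Bayesian Online Changepoint Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diffusion score matching yields generalised posteriors that are Gaussian, admit exact updates, and can have bounded influence. Boundedness does not say how far outliers move the posterior. We show that this displacement can exceed the best possible by an arbitrarily large factor, whichever weight is used, and we close the gap by adding auxiliary parameters that are integrated out. For every smooth exponential family, the resulting Gaussian posteriors come arbitrarily close to the minimax bias among Fisher consistent estimators, and to Hampel's optimal trade-off between influence and variance, uniformly on compact parameter sets. For a Gaussian mean, an explicit construction of polynomial size matches the bias curve of the median up to a factor $1+\eta$.

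## 1 Introduction

Changepoint detection asks when the distribution of a data stream has changed. Bayesian online changepoint detection (BOCD; Adams & MacKay, 2007; Fearnhead & Liu, 2007) answers this by maintaining a parameter posterior for each candidate segment. These posteriors must be cheap to update, and they should not be misled by outliers.

Knoblauch et al. (2018) obtained robustness by giving up conjugacy. Altamirano, Briol & Knoblauch (2023), henceforth ABK, recovered conjugacy through diffusion score matching. Their main guarantee, Proposition 3.2, states that a particular weight makes the posterior influence function bounded for exponential families with constant base density.

Such a guarantee concerns infinitesimal contamination and makes no comparison with other estimators. The comparison can be unfavourable. Take unit-variance Gaussian data with mean in $[-10,10]$ and $5\%$ outliers. The median has worst-case bias about $0.066$, while every consistent diffusion score matching posterior has worst-case bias at least $1$ (Proposition 4.1).

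This paper shows that conjugacy is not the cause of this loss. We keep a convex quadratic loss and a Gaussian prior, but let both depend on auxiliary parameters. There are two main contributions:

1. We strengthen bounded influence to *optimal robustness*, for every smooth exponential family. Up to any tolerance, one conjugate posterior matches a prescribed attainable bias curve and asymptotic variance at every parameter in a compact set (Theorem 3.3).
2. We give *explicit constructions*. One matches the median's bias curve (Proposition 4.1). Another realises a prescribed influence function at a reference parameter while only doubling the dimension (Proposition 3.6).

We also show that ABK's Proposition 3.2 fails as stated for bivariate Gaussians, and repair it.

Section 2 gives background, Section 3 states the general results, and Section 4 works through examples. Proofs are in the supplementary materials.

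## 2 Background

### 2.1 Bayesian Online Changepoint Detection

Given observations $x_{1:T}$, BOCD recursively weights the possible starting points of the current segment by their predictive densities. Each predictive averages the model density $p_\theta$ over the posterior for that segment. Like ABK's guarantee, our results concern this parameter posterior.

Throughout, $\mathcal X\subseteq\mathbb R^d$ is open and connected, and
$$p_\theta(x)=\exp\{\theta^\top r(x)-a(\theta)+b(x)\}.$$
We assume that $r:\mathcal X\to\mathbb R^p$ and $b$ are $C^2$, that $1,r_1,\dots,r_p$ are linearly independent, and that the natural parameter space $\Theta$ has non-empty interior. We write $\mathbb P_\theta$ for the model, $\mathbb Pf=\int f\,d\mathbb P$, and $\mathcal I(\theta)=\operatorname{Cov}_\theta(r)$. The set $K\subset\operatorname{int}\Theta$ is compact, and $\varepsilon_0\in(0,1)$.

### 2.2 Generalised Bayesian Inference with Score Matching

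A loss $\ell$ and prior $\pi$ define a generalised posterior proportional to $\pi(\theta)\exp\{-\sum_t\ell(\theta,x_t)\}$ (Bissiri et al., 2016). We absorb the learning rate into $\ell$.

Let $s_\theta=\nabla r\,\theta+\nabla b$, with $\nabla r$ of size $d\times p$. For $F:\mathcal X\to\mathbb R^{d\times n}$ and $\theta\in\mathbb R^p$, the Stein operator is
$$\mathcal A_\theta F=F^\top s_\theta+\nabla\cdot F,$$
where the divergence is taken columnwise. Diffusion score matching (Hyvärinen, 2005; Barp et al., 2019) with weight matrix $m$ uses the loss
$$\tfrac12\theta^\top\Lambda(x)\theta+\theta^\top\nu(x),\qquad \Lambda=\nabla r^\top mm^\top\nabla r,\quad \nu=\mathcal A_0(mm^\top\nabla r).$$
With a Gaussian prior this gives ABK's $\mathcal D_m$-posterior. We denote the loss by $\ell_w$ when $mm^\top=wI_d$.

Let $\mathbb P_T$ be the empirical measure. The posterior influence function $\operatorname{PIF}(y,\theta)$ is the derivative at $\varepsilon=0$ of the posterior density when $\mathbb P_T$ is replaced by $(1-\varepsilon)\mathbb P_T+\varepsilon\delta_y$. A posterior is *globally bias-robust* if the PIF is bounded in $(y,\theta)$ (Ghosh & Basu, 2016; Matsubara et al., 2022).

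Bounded influence has been established for conjugate posteriors based on kernel Stein discrepancies (Matsubara et al., 2022), and in Gaussian process regression (Altamirano et al., 2024), filtering (Duran-Martin et al., 2024) and simulation-based inference (Bharti et al., 2026). Breakdown points and bounds under fixed contamination are available for non-quadratic losses (Marusic et al., 2025; Fujisawa et al., 2026). Among point estimators, Schwank et al. (2025) robustify score matching by a median of means. Ebner et al. (2025), Kume & Walker (2026) and Nagai & Yano (2026) reduce variance through the choice of Stein test functions. We know of no earlier result on optimal contamination bias for conjugate posteriors.

### 2.3 Optimal Robustness

A *functional* is any map $S$ from distributions on $\mathcal X$ to $\mathbb R^p$. It is *Fisher consistent* if $S(\mathbb P_\theta)=\theta$ for all $\theta\in\Theta$. Its maximum bias (Huber, 1964) is
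$$B(S;\theta,\varepsilon)=\sup_{\mathbb Q}\big\|S\big((1-\varepsilon)\mathbb P_\theta+\varepsilon\mathbb Q\big)-\theta\big\|.$$
An *influence function at $\theta$* is any $\psi\in L^2(\mathbb P_\theta;\mathbb R^p)$ with $\mathbb P_\theta\psi=0$ and $\mathbb P_\theta[\psi r^\top]=I_p$. These are the identities satisfied by the influence function of a regular asymptotically linear estimator. Hampel's problem is to minimise the variance $\mathbb P_\theta\|\psi\|^2$ subject to a bound on the sensitivity $\|\psi\|_\infty=\sup_x\|\psi(x)\|$ (Hampel et al., 1986).

## 3 Methodology

We first enlarge the class of $\mathcal D_m$-posteriors and settle when its members are globally bias-robust. We then show that it contains nearly optimal members, and give a small one suited to BOCD.

### 3.1 Conjugacy with Auxiliary Parameters

Let $z=(\theta,\xi)\in\mathbb R^{p+k}$ and $E=(I_p,0)^\top$, so that $\theta=E^\top z$. A *conjugate loss with $k$ auxiliary parameters* is, up to terms free of $z$,
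$$\ell(z,x)=\tfrac12z^\top H(x)z+z^\top h(x),\qquad H(x)\succeq0.$$
Its posterior is the $\theta$-marginal of the generalised posterior on $z$ under a prior $\mathcal N(\mu,\Sigma)$. Whenever $\mathbb PH\succ0$, put
$$z(\mathbb P)=-(\mathbb PH)^{-1}\mathbb Ph,\qquad S_\ell(\mathbb P)=E^\top z(\mathbb P).$$
We call $\ell$ *bounded* if $H$ and $h$ are bounded. We call it *consistent* if $\mathbb P_\theta H\succ0$ and $S_\ell(\mathbb P_\theta)=\theta$ for all $\theta\in\Theta$. For such a loss, define
$$\psi^\ell_\theta=-E^\top(\mathbb P_\theta H)^{-1}\{Hz(\mathbb P_\theta)+h\},\qquad W_\ell(\theta)=E^\top(\mathbb P_\theta H)^{-1}E.$$
Here $\psi_\theta^\ell(x)$ is the derivative of $S_\ell((1-\varepsilon)\mathbb P_\theta+\varepsilon\delta_x)$ at $\varepsilon=0$.

**Proposition 3.1.** *The posterior is $\mathcal N(\hat\theta_T,W_T)$, where $\hat\theta_T=E^\top\mu_T$, $W_T=E^\top\Sigma_TE$ and*
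$$\Sigma_T^{-1}=\Sigma^{-1}+\sum_tH(x_t),\qquad \Sigma_T^{-1}\mu_T=\Sigma^{-1}\mu-\sum_th(x_t).\tag{1}$$
*If $\ell$ is bounded and consistent and $\theta\in K$, then $\psi^\ell_\theta$ is an influence function and the following hold.*

*(a) For i.i.d. data from $\mathbb P_\theta$, we have $\hat\theta_T=\theta+\mathbb P_T\psi^\ell_\theta+O_P(T^{-1})$ and $TW_T\to W_\ell(\theta)$ in probability.*

*(b) If a fixed set of $\varepsilon T$ of these observations is replaced by arbitrary values, with $\varepsilon\le\varepsilon_0$, then $\|\hat\theta_T-\theta\|\le B(S_\ell;\theta,\varepsilon)+O_P(T^{-1/2})$ and $W_T=O_P(T^{-1})$. This is uniform in $\theta$, $\varepsilon$ and the replacements.*

As in ABK, the prior may be truncated to $\theta\in\Theta$, which truncates the posterior in the same way.

### 3.2 Global Bias-Robustness

**Proposition 3.2.** *(a) A bounded conjugate loss gives a globally bias-robust posterior, with or without truncation. For $k=0$, boundedness is also necessary.*

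*(b) For every model of Section 2.1 there is a smooth $w>0$ such that $\ell_w$ is bounded and consistent. Moreover, $\Lambda$ and $\nu$ extend continuously by zero to the one-point compactification of $\mathcal X$.*

Marusic et al. (2025) prove a characterisation similar to (a) for M-posteriors. Part (b) removes ABK's condition $\nabla b=0$ and needs no boundary conditions on the model.

A change of weight is needed even when $b=0$. Take $r(x)=(-x_1^2/2,-x_2^2/2,-x_1x_2)$ on $\mathbb R^2$, the centred Gaussian family, with reference parameter $\theta^\star=(1,1,0)$. ABK's diagonal weight is then $m_{ii}^2=1/(1+x_i^2)$, so
$$\Lambda_{33}(x)=\frac{x_2^2}{1+x_1^2}+\frac{x_1^2}{1+x_2^2}.$$
This is unbounded along the axes. By (a), the posterior is not globally bias-robust.

### 3.3 Optimal Bias-Robustness

We now state the main result. The competitor $S_0$ need not be continuous, computable, or a function of finitely many statistics.

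**Theorem 3.3.** *Let $\beta:K\times[0,\varepsilon_0]\to[0,\infty]$ and $v:K\to[0,\infty)$ be lower semicontinuous. Suppose that:*

*(H1) some Fisher consistent functional $S_0$ satisfies $B(S_0;\theta,\varepsilon)\le\varepsilon\beta(\theta,\varepsilon)$ for all $\theta\in K$ and $0<\varepsilon\le\varepsilon_0$;*

*(H2) at each $\theta\in K$, some influence function $\psi$ satisfies $\|\psi\|_\infty\le\beta(\theta,0)$ and $\mathbb P_\theta\|\psi\|^2\le v(\theta)$.*

*Then for every $\eta>0$ there is a bounded, consistent conjugate loss $\ell$ such that, for all $\theta\in K$ and $0<\varepsilon\le\varepsilon_0$,*
$$B(S_\ell;\theta,\varepsilon)\le\varepsilon\{\beta(\theta,\varepsilon)+\eta\},\qquad \|\psi^\ell_\theta\|_\infty\le\beta(\theta,0)+\eta,$$
$$\mathbb P_\theta\|\psi^\ell_\theta\|^2\le v(\theta)+\eta,\qquad \|W_\ell(\theta)-\mathcal I(\theta)^{-1}\|\le\eta.$$
*Its posterior is Gaussian, has the exact updates (1), and is globally bias-robust.*

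The proof is in Appendix B.4. Neither hypothesis can be dropped, since $S_\ell$ is itself a Fisher consistent functional with an influence function. Thus the theorem describes, up to $\eta$, all the bias and variance bounds of this form that bounded, consistent conjugate losses can meet. See He & Simpson (1993) for why (H2) is a separate constraint in higher dimensions.

The last inequality matches the posterior spread to that of standard Bayes, which is also ABK's calibration target. Multiplying $\ell$ by a constant rescales the spread and leaves the other three quantities unchanged.

**Corollary 3.4.** *Let $\eta>0$. Each of the following is achieved by a bounded, consistent conjugate loss.*

*(a) Minimax bias. With the infimum taken over all Fisher consistent functionals,*
$$\sup_{\theta\in K}B(S_\ell;\theta,\varepsilon_0)\le\inf_{S_0}\sup_{\theta\in K}B(S_0;\theta,\varepsilon_0)+\eta,$$
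*and at the same time $\mathbb P_\theta\|\psi_\theta^\ell\|^2\le\operatorname{tr}\mathcal I(\theta)^{-1}+\eta$ on $K$.*

*(b) Hampel optimality throughout $K$. Let $\gamma:K\to(0,\infty)$ be continuous, and suppose Hampel's problem with bound $\gamma(\theta)$ is feasible at each $\theta\in K$, with value $v_\gamma(\theta)$. Then $\|\psi^\ell_\theta\|_\infty\le\gamma(\theta)+\eta$ and $\mathbb P_\theta\|\psi^\ell_\theta\|^2\le v_\gamma(\theta)+\eta$ on $K$.*

Uniformity matters in changepoint problems, because one loss must serve segments with different parameters. The next result shows that it cannot in general extend to unbounded sets, and that $k$ must be allowed to grow with $K$.

**Proposition 3.5.** *Suppose $K$ contains a segment of length $D$. Every bounded, consistent conjugate loss with $k$ auxiliary parameters satisfies*
$$\sup_{\theta\in K}B(S_\ell;\theta,\varepsilon)\ge\tfrac12D\,\varepsilon^{(p+k)(p+k+3)/2},\qquad 0<\varepsilon<1.$$

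### 3.4 An Explicit Loss for BOCD

Any of these posteriors can replace the $\mathcal D_m$-posterior in BOCD. After $H(x_t)$ and $h(x_t)$ are evaluated, each retained segment costs $O((p+k)^2)$ operations for (1) and $O((p+k)^3)$ for the marginal, independently of $t$.

Theorem 3.3 gives no bound on $k$. If only the influence function at a reference parameter $\theta^\star\in\operatorname{int}\Theta$ is prescribed, then $k=p$ suffices.

**Proposition 3.6.** *Let $w>0$ be $C^1$ with $\ell_w$ bounded and consistent. Let $F:\mathcal X\to\mathbb R^{d\times p}$ be $C^1$, with $\|F\|^2/w$ bounded and $\mathbb P_\theta\mathcal A_\theta F=0$ on $\Theta$. Suppose $\psi=-\mathcal A_{\theta^\star}F$ is a bounded influence function at $\theta^\star$. Put $V=\mathbb P_{\theta^\star}[\psi\psi^\top]$ and $N=\mathbb P_{\theta^\star}[F^\top F/w]$, choose $\omega$ with $\omega V\succ N$, and set*
$$G=\nabla r-\frac{FV^{-1}}{\omega w},\qquad \Gamma=V^{-1}-\omega^{-1}V^{-1}NV^{-1}.$$
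*Then*
$$\ell(\theta,\xi,\cdot)=\frac{\omega w}{2}\|s_\theta+G\xi\|^2+\omega\nabla\cdot\{w(s_\theta+G\xi)\}+\tfrac12\xi^\top\Gamma\xi$$
*is a bounded, consistent conjugate loss with $\psi^\ell_{\theta^\star}=\psi$ and $W_\ell(\theta^\star)=V$.*

Credible ellipsoids therefore have asymptotically exact coverage at $\theta^\star$. By Lemma A.1, every influence function is approximated by ones of this form, so Hampel's bound at $\theta^\star$ is approached with $k=p$ in every model.

The construction is analogous to the control-function form of instrumental variable regression (Hausman, 1978). Henmi & Eguchi (2004) study the related fact that estimating a nuisance parameter whose value is known can help.

## 4 Examples

The examples are analytical, and their proofs are in Appendix C.

**Gaussian mean.** Let $\mathbb P_\theta=\mathcal N(\theta,1)$, and write $\varphi,\Phi$ for the standard normal density and distribution function. The median has maximum bias
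$$B^*(\varepsilon)=\Phi^{-1}\big(1/(2-2\varepsilon)\big),\qquad \varepsilon<1/2.$$
This is minimax on any interval of length at least $2B^*(\varepsilon)$ (Huber, 1964). Indeed, if $|\theta-\theta'|=2B^*(\varepsilon)$, the density $(1-\varepsilon)\max(p_\theta,p_{\theta'})$ is an $\varepsilon$-contamination of both models.

**Proposition 4.1.** *Let $\varepsilon_0<1/2$, $R\ge2$ and $0<\eta\le1$.*

*(a) Every consistent conjugate loss with $k=0$ has $\sup_{|\theta|\le R}B(S_\ell;\theta,\varepsilon)\ge2R\varepsilon$. This includes every consistent $\mathcal D_m$-posterior.*

*(b) There is a bounded, consistent conjugate loss with $k\le C(\varepsilon_0)R\eta^{-3}\log(R/\eta)$ such that*
$$B(S_\ell;\theta,\varepsilon)\le(1+\eta)B^*(\varepsilon)\quad\text{and}\quad |W_\ell(\theta)-1|\le\eta$$
*for all $|\theta|\le R$ and $\varepsilon\le\varepsilon_0$.*

Under (b), two long $\varepsilon$-contaminated segments whose means in $[-R,R]$ differ by more than $2(1+\eta)B^*(\varepsilon)$ have posteriors concentrating on disjoint intervals. At separation $2B^*(\varepsilon)$, the segments can have the same distribution.

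**Gaussian mean and variance.** Let $r(x)=(x,-x^2/2)$, $b=0$ and $\theta^\star=(0,1)$, so that ABK's weight is $w=1/(1+x^2)$. For any bounded continuous influence function $\psi$ at $\theta^\star$, Proposition 3.6 applies with
$$F(x)=\varphi(x)^{-1}\int_x^\infty\psi(s)^\top\varphi(s)\,ds.$$
This covers Hampel's optimal influence functions $A(r-\alpha)\min\{1,\gamma/\|A(r-\alpha)\|\}$. Two auxiliary parameters thus attain them exactly.

**An oscillating statistic.** Following an idea of Koehler et al. (2023), let $r(x)=x+2\sin(nx)/n$ and $b(x)=-x^2/2$, with $n\ge7$. At $\theta=0$, every consistent $\ell_w$ with a $C^1$ weight has sensitivity and asymptotic standard deviation at least $n/(\pi+2)$. With one auxiliary parameter, both can be made smaller than $2$. Tuning the weight to the true parameter is therefore no substitute for auxiliary parameters.

## 5 Conclusion

On compact parameter sets, Gaussian posteriors with exact updates can approach the classical limits of robust estimation, although diffusion score matching alone can be arbitrarily far from them.

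The general theorem is an existence result. Its losses, and those of Proposition 4.1, may be badly conditioned, and the constants in Proposition 3.1 depend on the loss. We have run no numerical experiments and make no claim about the posterior over changepoint locations. The smallest $k$ that achieves a given tolerance remains open.

# Supplementary Materials

Appendix A collects facts about the Stein operator, Appendix B proves the results of Section 3, and Appendix C treats the examples.

## A Background

For constant matrices $M$ and all $\theta,\theta'\in\mathbb R^p$,
$$\mathcal A_\theta(FM)=M^\top\mathcal A_\theta F,\qquad \mathcal A_{\theta'}F=\mathcal A_\theta F+F^\top\nabla r\,(\theta'-\theta).\tag{2}$$
For $\theta\in\Theta$ we have $\mathcal A_\theta F=\nabla\cdot(p_\theta F)/p_\theta$. If $F\in C_c^1$, integration by parts therefore gives $\mathbb P_\theta\mathcal A_\theta F=0$.

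We use the following standard facts on $\operatorname{int}\Theta$. The maps $\theta\mapsto p_\theta$ and $\theta\mapsto rp_\theta$ are continuous in $L^1$. All moments of $r$ are locally bounded, and $\mathcal I$ is continuous and positive definite. For bounded $\phi$, the derivative of $\mathbb P_\theta\phi$ is $\operatorname{Cov}_\theta(\phi,r)$.

**Lemma A.1.** *Let $\psi$ be an influence function at $\theta\in\operatorname{int}\Theta$. There are $F_n\in C_c^1(\mathcal X;\mathbb R^{d\times p})$ such that the $\psi_n=-\mathcal A_\theta F_n$ are influence functions, $\psi_n\to\psi$ in $L^2(\mathbb P_\theta)$, and $\limsup_n\|\psi_n\|_\infty\le\|\psi\|_\infty$. They satisfy $\mathbb P_\theta[F_n^\top\nabla r]=I_p$.*

*Proof.* Restricting $\psi$ to large compact sets and mollifying gives $\phi_n\in C_c^\infty$ with $\phi_n\to\psi$ in $L^2(\mathbb P_\theta)$ and $\|\phi_n\|_\infty\le\|\psi\|_\infty$. Fix $\chi\in C_c^\infty$ with $\mathbb P_\theta\chi=1$, and subtract $(\mathbb P_\theta\phi_n)\chi$ to make the mean zero. Then mollify $p_\theta\phi_n$ at a sufficiently small scale and divide by $p_\theta$. These two changes are uniformly $o(1)$. Afterwards $p_\theta\phi_n$ is smooth, is compactly supported, and integrates to zero.

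On a connected open set, every smooth compactly supported function with integral zero is the divergence of a smooth compactly supported field (Lee, 2013, Theorem 17.30). Thus $p_\theta\phi_n=\nabla\cdot U_n$ for some $U_n\in C_c^\infty$.

Since $M_n=\mathbb P_\theta[\phi_nr^\top]\to I_p$, we may take $F_n=-U_nM_n^{-\top}/p_\theta$, for which $\psi_n=M_n^{-1}\phi_n$. Integration by parts gives $\mathbb P_\theta[F_n^\top\nabla r]=\mathbb P_\theta[\psi_nr^\top]=I_p$. ∎

## B Theoretical Results

### B.1 Proof of Proposition 3.1

Completing the square gives (1). Write $z_\theta=z(\mathbb P_\theta)$, so that $\mathbb P_\theta[Hz_\theta+h]=0$ and $\mathbb P_\theta\psi^\ell_\theta=0$. Differentiating the first identity in $\theta$ and using $E^\top z_\theta=\theta$ gives $\mathbb P_\theta[\psi^\ell_\theta r^\top]=I_p$.

For (a), Chebyshev's inequality gives $T\Sigma_T=(\mathbb P_\theta H)^{-1}+O_P(T^{-1/2})$. Substitute this into
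$$\mu_T-z_\theta=-T\Sigma_T\big\{\mathbb P_T[Hz_\theta+h]+T^{-1}\Sigma^{-1}(z_\theta-\mu)\big\},$$
where the average is $O_P(T^{-1/2})$.

For (b), let $\mathbb Q$ be the empirical measure of the replacements and $\mathbb P=(1-\varepsilon)\mathbb P_\theta+\varepsilon\mathbb Q$. Divided by $T$, the two quantities in (1) differ from $\mathbb PH$ and $-\mathbb Ph$ by $O_P(T^{-1/2})$. These errors involve only the prior and the clean observations, so they are uniform. Finally, $\mathbb PH\succeq(1-\varepsilon_0)\mathbb P_\theta H$ is uniformly positive definite for $\theta\in K$. Hence $\hat\theta_T=S_\ell(\mathbb P)+O_P(T^{-1/2})$ and $W_T=O_P(T^{-1})$. ∎

### B.2 Proof of Proposition 3.2

(a) Let $\pi_T$ be the posterior density of $z$, and put $g_y(z)=\ell(z,y)-\mathbb P_T\ell(z,\cdot)$. Gaussian tails justify differentiation under the integral, which gives
$$\operatorname{PIF}(y,\theta)=T\int\pi_T(z)\{\mathbb E_{\pi_T}g_y-g_y(z)\}\,d\xi.$$
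If $\ell$ is bounded, then $|g_y(z)|\le C(1+\|z\|^2)$ for all $y$, so the PIF is bounded.

For $k=0$, consider $g\mapsto\sup_\theta\pi_T(\theta)\{\mathbb E_{\pi_T}g-g(\theta)\}$ on the finite-dimensional space of quadratic polynomials without constant term. This map is finite, convex, positively homogeneous, and positive for $g\ne0$. It therefore dominates a positive multiple of any norm. An upper bound on the PIF thus bounds the coefficients of $g_y$, and hence $H$ and $h$.

(b) Take a locally finite partition of unity $\chi_j\in C_c^\infty(\mathcal X)$, and let $\Lambda_j,\nu_j$ be the coefficients of $\ell_{\chi_j}$. Set
$$w=\sum_{j\ge1}\frac{2^{-j}\chi_j}{1+\|\Lambda_j\|_\infty+\|\nu_j\|_\infty}.$$
Then $\Lambda$ and $\nu$ are uniform limits of compactly supported continuous functions. Termwise integration gives $\mathbb P_\theta[\Lambda\theta+\nu]=\mathbb P_\theta\mathcal A_\theta(w\nabla r)=0$. If $u^\top(\mathbb P_\theta\Lambda)u=0$, then $\nabla r\,u\equiv0$. Connectedness makes $u^\top r$ constant, so $u=0$. ∎

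### B.3 Two Lemmas on Conjugate Losses

The first lemma turns a sequence of minimisations into a single one. It is a form of the method of weighting (Van Loan, 1985). What matters here is that the error is proportional to $\varepsilon$.

**Lemma B.1.** *Let $y=(y_0,\dots,y_n)$ be split into blocks. Let $\ell_i(y,x)$ be quadratic polynomials in $y_0,\dots,y_i$ whose coefficients are bounded in $x$. Assume that:*

1. *$\nabla^2_{y_0}\ell_0\succeq0$ has positive definite mean under each $\mathbb P_\theta$, and $\nabla^2_{y_i}\ell_i=I$ for $i\ge1$;*
2. *there is a continuous map $\theta\mapsto y^\theta$ with $\mathbb P_\theta\nabla_y\ell_i(y^\theta,\cdot)=0$ for all $i$.*

*Define $y^{\rm seq}(\mathbb P)$ by minimising $\mathbb P\ell_i$ over $y_i$, successively for $i=0,\dots,n$. There is a constant $C$ such that, for all sufficiently small $\lambda>0$ and all $\mathbb P=(1-\varepsilon)\mathbb P_\theta+\varepsilon\mathbb Q$ with $\theta\in K$ and $\varepsilon\le\varepsilon_0$, the function $\sum_i\lambda^i\mathbb P\ell_i$ has a unique stationary point. This point is within $C\lambda\varepsilon$ of $y^{\rm seq}(\mathbb P)$.*

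*Proof.* Put $\zeta=y-y^\theta$. After division by $\lambda^i$, the stationarity equation for block $i$ is
$$\sum_{j\ge i}\lambda^{j-i}\Big\{\mathbb P[\nabla_y\nabla_{y_i}\ell_j]\,\zeta+\varepsilon\,\mathbb Q[\nabla_{y_i}\ell_j(y^\theta,\cdot)]\Big\}=0.$$
This is a system $M(\lambda)\zeta=\varepsilon f(\lambda)$, where $M$ and $f$ are polynomials in $\lambda$ with coefficients bounded uniformly in $(\theta,\varepsilon,\mathbb Q)$. At $\lambda=0$ it defines $y^{\rm seq}$. The matrix $M(0)$ is block lower triangular with uniformly invertible diagonal blocks, so its inverse is uniformly bounded. Hence $M(\lambda)^{-1}f(\lambda)-M(0)^{-1}f(0)=O(\lambda)$ uniformly. ∎

The second lemma sets the posterior spread.

**Lemma B.2.** *Given a bounded, consistent conjugate loss $\ell$ and $\eta>0$, there is another such loss $\ell'$ with $p+1$ more auxiliary parameters and $\sup_K\|W_{\ell'}-\mathcal I^{-1}\|\le\eta$. It satisfies $S_{\ell'}=S_\ell$ at every $(1-\varepsilon)\mathbb P_\theta+\varepsilon\mathbb Q$ with $\varepsilon<1$.*

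*Proof.* Let $q=r\mathbf 1\{\|r\|\le M\}$. As $M\to\infty$, $\operatorname{Cov}_\theta(q)\to\mathcal I(\theta)$ uniformly on $K$. For large $M$ this covariance is positive definite on $K$, and hence on $\Theta$, since the $\mathbb P_\theta$ are equivalent.

With a new parameter of interest $\theta'$ and a scalar $\alpha$, set
$$\ell'=\omega\,\ell(z,x)+\tfrac12\{q(x)^\top(\theta'-E^\top z)-\alpha\}^2.$$
This loss separates in the coordinates $z$ and $(\theta'-E^\top z,\alpha)$. Under the stated distributions, the mean of the second term is uniquely minimised at zero, so $S_{\ell'}=S_\ell$. Inverting the two Hessian blocks gives
$$W_{\ell'}(\theta)=\operatorname{Cov}_\theta(q)^{-1}+\omega^{-1}W_\ell(\theta).$$
Take $M$ and $\omega$ large. ∎

### B.4 Proof of Theorem 3.3

We correct a score matching estimate by Stein residuals, which vanish on the model and so preserve consistency. We choose the corrections locally, glue them together, and then compute the result with one quadratic loss.

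**Step 1: Corrected estimates.** Let $\bar{\mathcal X}$ be the one-point compactification of $\mathcal X$, and give $\mathcal P(\bar{\mathcal X})$ the weak topology. Compactly supported functions are extended by zero. The space
$$\mathcal C=K\times[0,\varepsilon_0]\times\mathcal P(\bar{\mathcal X})$$
is compact and metrisable. For $c=(\theta,\varepsilon,\mathbb Q)$, put $\mathbb P_c=(1-\varepsilon)\mathbb P_\theta+\varepsilon\mathbb Q$. This map is continuous, so its image $\mathcal M$ is compact.

Take $w$ from Proposition 3.2(b). For $\mathbb P\in\mathcal M$ and $F\in C_c^1(\mathcal X;\mathbb R^{d\times J})$, define
$$\tau(\mathbb P)=-(\mathbb P\Lambda)^{-1}\mathbb P\nu,\qquad \rho_F(\mathbb P)=\mathbb P[\mathcal A_{\tau(\mathbb P)}F].$$
A *correction* is a pair $(g,F)$, for any $J$, with $g:\mathcal M\to\mathbb R^{p\times J}$ continuous. It defines $S=\tau+g\rho_F$ and the following continuous functions on $\mathcal C$:
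$$\begin{aligned}
e_0(c)&=-(\mathbb P_c\Lambda)^{-1}\mathbb Q[\Lambda\theta+\nu],\\
e_F(c)&=\mathbb Q[\mathcal A_\theta F]+\mathbb P_c[F^\top\nabla r]\,e_0(c),\\
e(c)&=e_0(c)+g(\mathbb P_c)e_F(c).
\end{aligned}$$
Both $\Lambda\theta+\nu$ and $\mathcal A_\theta F$ have mean zero under $\mathbb P_\theta$. Together with (2), this gives $\tau(\mathbb P_c)-\theta=\varepsilon e_0(c)$ and $\rho_F(\mathbb P_c)=\varepsilon e_F(c)$. Hence
$$S(\mathbb P_c)-\theta=\varepsilon e(c).\tag{3}$$

Call a correction *good at* $\mathbb P\in\mathcal M$ if:

- (G1) $\|e(c)\|<\beta(\theta,\varepsilon)+\eta/2$ for every $c=(\theta,\varepsilon,\mathbb Q)$ with $\mathbb P_c=\mathbb P$;
- (G2) whenever $\mathbb P=\mathbb P_\theta$ with $\theta\in K$, we have $\int\|e(\theta,0,\delta_x)\|^2\,d\mathbb P_\theta(x)<v(\theta)+\eta/2$.

The left-hand sides are continuous in $c$ and $\theta$ respectively, and the right-hand sides are lower semicontinuous. The inequalities therefore fail on compact subsets of $\mathcal C$ and $K$, whose images in $\mathcal M$ are compact. It follows that each correction is good on an open subset of $\mathcal M$.

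**Step 2: Every $\mathbb P\in\mathcal M$ has a good correction.** Let $\mathbb P^\circ=\mathbb P(\,\cdot\mid\mathcal X)$, noting that $\mathbb P(\mathcal X)\ge1-\varepsilon_0>0$. If $\mathbb P_c=\mathbb P$ with $\varepsilon>0$, then $\mathbb P^\circ\ge(1-\varepsilon)\mathbb P_\theta$. Thus $\mathbb P^\circ$ is an $\varepsilon$-contamination of $\mathbb P_\theta$ on $\mathcal X$. By (H1) and (3), the inequality in (G1) holds for all such $c$ as soon as
$$S(\mathbb P)=S_0(\mathbb P^\circ).\tag{4}$$

*Case 1: $\mathbb P=\mathbb P_\theta$ for some $\theta\in K$.* By (H2) and Lemma A.1, choose $F\in C_c^1$ with $\mathbb P_\theta[F^\top\nabla r]=I_p$ and
$$\|\mathcal A_\theta F\|_\infty<\beta(\theta,0)+\eta/2,\qquad \mathbb P_\theta\|\mathcal A_\theta F\|^2<v(\theta)+\eta/2.$$
Take $g=-I_p$, a one-step correction (cf. Bickel, 1975). Both sides of (4) equal $\theta$. By identifiability, the remaining triples with $\mathbb P_c=\mathbb P$ are $(\theta,0,\mathbb Q)$, and there $e=-\mathbb Q[\mathcal A_\theta F]$. So (G1) and (G2) hold.

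Outside Case 1, no triple with $\varepsilon=0$ maps to $\mathbb P$ and (G2) is vacuous. It then suffices to arrange (4).

*Case 2: $\rho_f(\mathbb P)\ne0$ for some $f\in C_c^1(\mathcal X;\mathbb R^d)$.* Take $F=f$ and the constant $g=\{S_0(\mathbb P^\circ)-\tau(\mathbb P)\}/\rho_f(\mathbb P)$.

*Case 3: neither of the above.* Write $\tau=\tau(\mathbb P)$ and $\tilde p=\exp(\tau^\top r+b)$. Taking $f=u/\tilde p$ in $\rho_f(\mathbb P)=0$ gives
$$\int_{\mathcal X}(\nabla\cdot u)\,\tilde p^{-1}\,d\mathbb P=0\qquad\text{for all }u\in C_c^\infty(\mathcal X;\mathbb R^d).$$
The non-zero Radon measure $\tilde p^{-1}\mathbb P|_{\mathcal X}$ thus has zero distributional gradient. As $\mathcal X$ is connected, it is a positive multiple of Lebesgue measure. Hence $\tilde p$ is integrable, $\tau\in\Theta$, and $\mathbb P^\circ=\mathbb P_\tau$. Fisher consistency of $S_0$ gives (4) with $g=0$.

**Step 3: Gluing.** We use the partition-of-unity argument of continuous selection theory (Michael, 1956). By compactness, finitely many corrections $(g_i,F_i)$ have good sets that cover $\mathcal M$. Let $(\chi_i)$ be a subordinate continuous partition of unity, and concatenate:
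$$F=[F_1,F_2,\dots],\qquad g=[\chi_1g_1,\chi_2g_2,\dots].$$
This correction has $e(c)=\sum_i\chi_i(\mathbb P_c)e^{(i)}(c)$, where $e^{(i)}$ belongs to $(g_i,F_i)$. The weights depend on $c$ only through $\mathbb P_c$. Convexity of the norm and of its square therefore shows that $(g,F)$ is good at every point of $\mathcal M$.

Since $e$ is bounded, there is $\delta>0$ such that any measurable function uniformly within $2\delta$ of $e$ satisfies (G1) and (G2) with $\eta$ in place of $\eta/2$.

**Step 4: A product of averages.** The maps $\mathbb P\mapsto\mathbb P\phi$, for $\phi\in C(\bar{\mathcal X})$, separate the points of $\mathcal M$. By the Stone–Weierstrass theorem and boundedness of $e_F$, we may replace $g$ by
$$\tilde g(\mathbb P)=\sum_{i=1}^{N}A_i\prod_{j=1}^{D}\mathbb P\phi_{ij},\qquad A_i\in\mathbb R^{p\times J},$$
so that the resulting $\tilde e$ is uniformly within $\delta$ of $e$. Shorter products are padded with $\phi_{ij}=1$.

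We write this polynomial as an iterated matrix product, a standard device in algebraic complexity (cf. Valiant, 1979). With $\Delta_j=\operatorname{diag}(\phi_{1j}I_J,\dots,\phi_{Nj}I_J)$,
$$\tilde g(\mathbb P)=[A_1,\dots,A_N]\,(\mathbb P\Delta_D)\cdots(\mathbb P\Delta_1)\,[I_J,\dots,I_J]^\top.$$
Thus $\tilde g(\mathbb P)=(\mathbb PL_n)\cdots(\mathbb PL_2)$ for bounded matrix-valued functions $L_2,\dots,L_n$.

**Step 5: The loss.** Define
$$\ell_0=\ell_w(y_0,x),\qquad \ell_1=\tfrac12\|y_1\|^2-y_1^\top\mathcal A_{y_0}F(x),$$
$$\ell_i=\tfrac12\|y_i-L_i(x)y_{i-1}\|^2\quad(2\le i\le n),\qquad \ell=\sum_{i=0}^n\lambda^i\ell_i.$$
All coefficients are bounded. After an invertible linear change of variables, we take $y_0+y_n$ as the parameter of interest and $y_1,\dots,y_n$ as auxiliary.

To check convexity, note that $\|F\|^2\le C_Fw$ for some $C_F>0$, because $F$ has compact support and $w>0$. By (2), the only quadratic cross term in $\ell_1$ is $-y_1^\top F^\top\nabla r\,y_0$, and
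$$|y_1^\top F^\top\nabla r\,y_0|\le\tfrac14\|y_1\|^2+C_F\,y_0^\top\Lambda y_0.$$
For $\lambda\le1/(4C_F)$, the quadratic part of $\ell$ is therefore at least
$$\tfrac14y_0^\top\Lambda y_0+\tfrac\lambda4\|y_1\|^2+\sum_{i\ge2}\lambda^i\ell_i.$$
So $H(x)\succeq0$. If the $\mathbb P_\theta$-mean of this expression vanishes, then $y_0=0$ and $y_1=0$, and successively every $y_i=0$. Thus $\mathbb P_\theta H\succ0$ for all $\theta\in\Theta$.

At $y^\theta=(\theta,0,\dots,0)$, the only gradient blocks of the $\ell_i$ that can be non-zero are $\Lambda\theta+\nu$ and $-\mathcal A_\theta F$. Both have mean zero under $\mathbb P_\theta$. Hence $\ell$ is consistent and Lemma B.1 applies.

The sequential minimiser has $y_0=\tau$, $y_1=\rho_F$ and $y_n=\tilde g\rho_F$. For small $\lambda$, Lemma B.1 and (3) give
$$\|S_\ell(\mathbb P_c)-\theta-\varepsilon\tilde e(c)\|\le\delta\varepsilon$$
for every $c\in\mathcal C$ with $\mathbb Q\in\mathcal P(\mathcal X)$. Taking $\mathbb Q=\delta_x$, dividing by $\varepsilon$ and letting $\varepsilon\to0$ gives $\|\psi^\ell_\theta(x)-\tilde e(\theta,0,\delta_x)\|\le\delta$.

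By the choice of $\delta$ in Step 3, the first three inequalities of the theorem hold. Lemma B.2 supplies the fourth without changing them. Propositions 3.1 and 3.2(a) give the final assertion. ∎

### B.5 Proof of Corollary 3.4

(a) Let $B_K$ be the infimum, which is finite because $e_0$ above is bounded. The maximum bias is non-decreasing in $\varepsilon$, so (H1) holds with $\beta(\theta,\varepsilon)=(B_K+\eta/2)/\varepsilon$ and $\beta(\theta,0)=\infty$. The influence function $\mathcal I(\theta)^{-1}(r-\mathbb P_\theta r)$ gives (H2) with $v=\operatorname{tr}\mathcal I^{-1}$. Apply the theorem with tolerance $\eta/2$.

(b) Take $\beta(\theta,0)=\gamma(\theta)$, and $\beta=\infty$ for $\varepsilon>0$. It remains to show that $v_\gamma$ is lower semicontinuous.

Let $\theta_n\to\theta$ in $K$, passing to a subsequence along which $v_\gamma(\theta_n)$ tends to its limit inferior. Choose feasible $\psi_n$ within $1/n$ of optimal. A further subsequence converges weak-* in $L^\infty$ to some $\psi$ with $\|\psi\|\le\gamma(\theta)$ almost everywhere, and hence everywhere after modification on a null set.

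By $L^1$-continuity of $p_\theta$ and $rp_\theta$, the limit $\psi$ is an influence function at $\theta$, and $\mathbb P_\theta\|\psi_n\|^2=\mathbb P_{\theta_n}\|\psi_n\|^2+o(1)$. Weak lower semicontinuity of the $L^2(\mathbb P_\theta)$ norm gives $v_\gamma(\theta)\le\liminf_n v_\gamma(\theta_n)$. ∎

### B.6 Proof of Proposition 3.5

This is a volume argument in the style of Danzer & Grünbaum (1962). Collect the distinct entries of $H$ and $h$ in a map $\phi:\mathcal X\to\mathbb R^n$, where $n=(p+k)(p+k+3)/2$. The set $A=\{\mathbb Q\phi:\mathbb Q\in\mathcal P(\mathcal X)\}$ is bounded and convex. It has positive finite volume in its affine hull, whose dimension is some $n'\le n$.

Choose $\lfloor\varepsilon^{-n}\rfloor+1$ points $\theta_i$ on the segment at mutual distances at least $D\varepsilon^n$. Each set $(1-\varepsilon)\mathbb P_{\theta_i}\phi+\varepsilon A$ lies in $A$ and occupies a fraction $\varepsilon^{n'}\ge\varepsilon^n$ of its volume. Two of these sets must intersect.

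Since $S_\ell(\mathbb P)$ depends only on $\mathbb P\phi$, it takes the same value at contaminations of two different $\mathbb P_{\theta_i}$. One of the two errors is at least $D\varepsilon^n/2$. ∎

### B.7 Proof of Proposition 3.6

Since $\mathbb P_{\theta^\star}[\psi r^\top]=I_p$, we have $V\succ0$, and the choice of $\omega$ gives $\Gamma\succ0$. With $Z=[\nabla r,G]$, the coefficients of the loss are
$$H=\omega wZ^\top Z+\operatorname{diag}(0,\Gamma),\qquad h=\omega\mathcal A_0(wZ).$$
Both $\sqrt w\,\nabla r$ and $F/\sqrt w$ are bounded. Hence so are $H$, $F^\top\nabla r$ and, by (2), $h$.

The matrix $\mathbb P_\theta H$ is positive definite because $\Gamma$ and $\mathbb P_\theta\Lambda$ are. The gradient at $(\theta,0)$ is $\omega\mathcal A_\theta(wZ)$, which has mean zero under $\mathbb P_\theta$. So $\ell$ is consistent.

Differentiating $\mathbb P_\theta\mathcal A_\theta F=0$ at $\theta^\star$ gives $\mathbb P_{\theta^\star}[F^\top\nabla r]=I_p$. Put $U=(V,-V)^\top$, so that $\omega wZU=F$. Then
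$$(\mathbb P_{\theta^\star}H)U=\begin{pmatrix}I_p\\ I_p-\omega^{-1}V^{-1}N-\Gamma V\end{pmatrix}=E.$$
It follows that $W_\ell(\theta^\star)=E^\top U=V$ and
$$\psi^\ell_{\theta^\star}=-\omega U^\top\mathcal A_{\theta^\star}(wZ)=-\mathcal A_{\theta^\star}F=\psi.\qquad∎$$

## C Additional Details on the Examples

### C.1 Proof of Proposition 4.1

(a) Consistency gives $\mathbb P_\theta h=-\theta\,\mathbb P_\theta H$. Thus $S_\ell((1-\varepsilon)\mathbb P_\theta+\varepsilon\mathbb P_{\theta'})$ is the average of $\theta$ and $\theta'$ with weights proportional to $(1-\varepsilon)\mathbb P_\theta H$ and $\varepsilon\mathbb P_{\theta'}H$. Label $\{\theta,\theta'\}=\{-R,R\}$ so that $\mathbb P_{\theta'}H\ge\mathbb P_\theta H$. The weight on $\theta'$ is then at least $\varepsilon$.

(b) Here $C$ and $c_0$ denote positive constants depending only on $\varepsilon_0$. Fix $\mathbb P=(1-\varepsilon)\mathbb P_\theta+\varepsilon\mathbb Q$ with $|\theta|\le R$ and $\varepsilon\le\varepsilon_0$. Write $B=B^*(\varepsilon)$, and let $0<\Delta\le1$.

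*Local estimates.* The Mills ratio $f(x)=\Phi(-|x|)/\varphi(x)$ is Lipschitz. It satisfies $0<f\le\min\{\sqrt{\pi/2},1/|x|\}$ and $f'=xf-\operatorname{sgn}x$ away from zero. For $u\in\mathbb R$, put $f_u=f(\cdot-u)$ and
$$\ell^{(u)}(t,x)=\tfrac12f_u(x)(t-u)^2-t\operatorname{sgn}(x-u).$$
The $t$-derivative equals $\mathcal A_tf_u$ almost everywhere, so its $\mathbb P_t$-mean is zero. It follows that $\mathbb P_\theta f_u=\kappa(u-\theta)$, where
$$\kappa(s)=\frac{2\Phi(s)-1}{s}=2\int_0^1\varphi(st)\,dt.$$
This function is smooth, even, decreasing in $|s|$, and at least $c_0/(1+|s|)$. The minimiser $\tau_u$ of $\mathbb P\ell^{(u)}$ satisfies
$$\tau_u-\theta=\frac{\varepsilon\,\mathbb Q\operatorname{sgn}(\cdot-u)+\varepsilon(u-\theta)\mathbb Qf_u}{(1-\varepsilon)\kappa(u-\theta)+\varepsilon\,\mathbb Qf_u}.\tag{5}$$
In particular, $|\tau_u-\theta|\le CR^2\varepsilon$ for $|u|\le R$.

The definition of $B$ gives $\varepsilon=(1-\varepsilon)B\kappa(B)\le B$. If $|u-\theta|\le B+2\Delta$, then $\kappa(B)\le(1+C\Delta)\kappa(u-\theta)$. The numerator of (5) is then at most, in absolute value,
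$$\varepsilon(1+C\Delta)+B\varepsilon\,\mathbb Qf_u\le(1+C\Delta)^2B\{(1-\varepsilon)\kappa(u-\theta)+\varepsilon\,\mathbb Qf_u\}.$$
After enlarging $C$, we obtain
$$|\tau_u-\theta|\le(1+C\Delta)B\qquad\text{whenever }|u-\theta|\le B+2\Delta.\tag{6}$$

*Selecting a local estimate.* Take a uniform grid $-R=u_0<\dots<u_J=R$ with $J=\lceil2R/\Delta\rceil$. For odd $N$, let $\sigma(s)=\Pr\{\operatorname{Bin}(N,s)>N/2\}$, and define
$$S(\mathbb P)=\tau_{u_J}+\sum_{j=0}^{J-1}\sigma\big(\mathbb P(-\infty,u_j]\big)(\tau_{u_j}-\tau_{u_{j+1}}).$$
Let $M$ be the median of $N$ independent draws from $\mathbb P$. Let $U$ be the smallest grid point at least $M$, or $u_J$ if there is none. Summation by parts gives $S(\mathbb P)=\mathbb E\tau_U$, and $|U-\theta|\le|M-\theta|+\Delta$.

Each of $(-\infty,\theta+B+\Delta]$ and $[\theta-B-\Delta,\infty)$ has $\mathbb P$-mass at least $(1-\varepsilon)\Phi(B+\Delta)\ge\frac12+c_0\Delta$. By Hoeffding's inequality,
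$$\Pr\{|U-\theta|>B+2\Delta\}\le2e^{-2c_0^2\Delta^2N}\le\Delta/R^2$$
for some odd $N\le C\Delta^{-2}\log(R/\Delta)$. Combining this with (6), the bound $CR^2\varepsilon$, and $\varepsilon\le B$ gives $|S(\mathbb P)-\theta|\le(1+C\Delta)B$. Choose $\Delta$ proportional to $\eta$ so that $C\Delta\le\eta/2$.

*The loss.* Write $\sigma(s)=\sum_{i=0}^N\sigma_is^{N-i}$. We evaluate $S$ by Horner's rule, using the following losses in order:
$$\sum_{j=0}^J\ell^{(u_j)}(t_j,x);$$
$$\tfrac12\sum_{j<J}\big\{y_{j,i}-\mathbf 1\{x\le u_j\}\,y_{j,i-1}-\sigma_i(t_j-t_{j+1})\big\}^2,\qquad i=0,\dots,N;$$
$$\tfrac12\Big(\theta'-t_J-\sum_{j<J}y_{j,N}\Big)^2.$$
Here $y_{j,-1}=0$, and $\theta'$ is the parameter of interest. Sequential minimisation gives $t_j=\tau_{u_j}$ and $\theta'=S(\mathbb P)$.

Every term is convex with bounded coefficients. The sum weighted by successive powers of $\lambda$ has positive definite mean Hessian, by the triangular argument in Step 5 of Appendix B.4. At $t_j=\theta'=\theta$ and $y=0$, the first loss has a gradient of mean zero under $\mathbb P_\theta$, and all later squares vanish identically. The weighted sum is therefore consistent, and Lemma B.1 applies.

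For small $\lambda$, the additional error is at most $\eta\varepsilon/2\le\eta B/2$. Lemma B.2 then sets the spread. The number of auxiliary parameters is $J(N+2)+3\le CR\eta^{-3}\log(R/\eta)$. ∎

### C.2 Gaussian Mean and Variance

Here $\Lambda=w(1,-x)^\top(1,-x)$ and $\nu=(w',-(xw)')^\top$ are bounded, and integration by parts shows that $\ell_w$ is consistent.

By construction, $\mathcal A_{\theta^\star}F=-\psi$. Since $\psi$ has mean zero, $\|F\|\le\|\psi\|_\infty f$, where $f$ is the Mills ratio above. Hence $\|F\|^2/w$ is bounded. Finally, $p_\theta F$ vanishes at $\pm\infty$, so $\mathbb P_\theta\mathcal A_\theta F=0$ for all $\theta\in\Theta$. These are the hypotheses of Proposition 3.6.

### C.3 An Oscillating Statistic

The derivative $r'=1+2\cos(nx)$ vanishes at the points $(2\pi/3+2\pi j)/n$, $j\in\mathbb Z$. These cut $\mathbb R$ into intervals $I_j$ with midpoints $c_j$, and $|r-c_j|\le(\pi+2)/n$ on $I_j$.

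A consistent $\ell_w$ has influence function $\psi=-(\varphi wr')'/(\varphi\,\mathbb P_0[wr'^2])$ at $\theta=0$. Integration by parts on each $I_j$ leaves no boundary terms, so
$$1=\sum_j\int_{I_j}\psi\,(r-c_j)\,\varphi\,dx\le\frac{\pi+2}{n}\,\mathbb P_0|\psi|.$$
Both $\|\psi\|_\infty$ and $(\mathbb P_0\psi^2)^{1/2}$ are at least $\mathbb P_0|\psi|$, which proves the lower bounds.

On the other hand, $\mathbb P_0[r\operatorname{sgn}]\ge\sqrt{2/\pi}-2/n>1/2$ for $n\ge7$. Thus $\operatorname{sgn}/\mathbb P_0[r\operatorname{sgn}]$ is an influence function with supremum less than $2$. Lemma A.1 and Proposition 3.6, with $w$ from Proposition 3.2(b), give a loss with one auxiliary parameter whose sensitivity is less than $2$. Its asymptotic standard deviation is then less than $2$ as well. ∎
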